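# THE APPROXIMATION THRESHOLD FOR COUNTING MULTIDIMENSIONAL KNAPSACK SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately one can count, in polynomial time, the Boolean solutions of $m$ knapsack constraints on $n$ items. A recent approach to the statistical similarity of product distributions relies on a rounding lemma, going back to Dyer, that determines this count up to a factor $n^m$. It treats only constant $m$. We show that for growing $m$ the computational threshold is the factor $\binom nm$. For all $\eta,\delta>0$ and a large enough constant $c=c(\eta)$, it is NP-hard to determine the count up to a factor $\binom nm^{1-\eta}$ when $n^\delta\le m\le n/c$. Conversely, a deterministic polynomial-time algorithm achieves $\binom nm^{1+o(1)}$ as $n/m\to\infty$. The same estimate yields a deterministic $(1+\varepsilon)$-approximation in time $n^{O(m)}$ times a fixed polynomial in $1/\varepsilon$ and the input length. The earlier deterministic exponent was $O(m^2)$. Under the Exponential Time Hypothesis, the new exponent is optimal up to polylogarithmic factors in $m$.

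## 1 INTRODUCTION

An instance $I=(A,b)$ of multidimensional #KNAPSACK consists of weights $A\in\mathbb Z_{\ge0}^{m\times n}$ and capacities $b\in\mathbb Z_{\ge0}^m$. The task is to compute the size of
$$S=S(I):=\{x\in\{0,1\}^n \mid Ax\le b\}.$$
We call $U$ a *$\rho$-estimate* if $|S|\le U\le\rho|S|$. Equivalently, $U/\sqrt\rho$ is a two-sided $\sqrt\rho$-multiplicative approximation to $|S|$.

Anonymous (n.d.) connects this problem to the statistical similarity $\sum_x\min(P(x),Q(x))$ of two product distributions. That paper reduces similarity to multidimensional #MASKEDKNAPSACK, in which constraint $i$ is applied to $x\oplus u_i$ for a given mask $u_i\in\{0,1\}^n$. Its Lemma 15, adapted from Dyer (2003), rounds the weights to obtain an $n^m$-estimate. Its Theorem 4 refines this estimate into an approximation scheme for constant $m$, with a running time that grows as $(n/\varepsilon)^{O(m^2)}$.

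The masks have to be restricted. The two masked constraints
$$\sum_j a_jx_j\le T\qquad\text{and}\qquad\sum_j a_j(x_j\oplus1)\le\sum_ja_j-T \tag{1}$$
say exactly that $\sum_ja_jx_j=T$. Hence Theorem 4 of that paper cannot hold for arbitrary masks unless P = NP, even for $m=2$. Gunluk (2026, Theorem 1.9) makes essentially the same observation about pairs of linear inequalities. The rounding argument fails because a bit flip that repairs one constraint may violate another. The approximability of statistical similarity is unaffected, since Bhattacharyya et al. (2025) establish it by other means.

When the masks agree, Dyer's argument applies, but two limitations remain. The estimate loses a factor of about $n^m$, and counting the solutions of the rounded instance takes time $n^{O(m)}$. This leads us to ask:

*What is the best estimate that can be computed in polynomial time when the number of constraints grows?*

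### 1.1 OUR RESULTS

Our main result shows that the loss in the rounding lemma is essentially unavoidable. We write ETH for the Exponential Time Hypothesis.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $c$ with the following property. Let $\delta>0$, and let $m=m(n)$ be computable in time $\mathrm{poly}(n)$, with $m\le n/c$ for all large $n$. Consider computing a $\binom nm^{1-\eta}$-estimate for instances with $n$ items and $m(n)$ constraints.*

*(a) If $m\ge n^\delta$ for all large $n$, this task is NP-hard.*

*(b) If $m\ge(\log n)^{1+\delta}$ for all large $n$, it has no polynomial-time algorithm unless ETH fails.*

*Both statements hold even if all capacities equal $m$ and all weights lie in $\{0,1,m\}$.*

The exponent in Theorem 1 is sharp. For $1\le m\le n$, put
$$K:=8\left(15\,\frac nm\Big(2+\ln\frac nm\Big)\right)^m .$$
Since $(n/m)^m\le\binom nm\le(en/m)^m$, we have $K=\binom nm^{1+o(1)}$ as $n/m\to\infty$.

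**Theorem 2.** *For instances with $1\le m\le n$, a $K$-estimate $U$ can be computed deterministically in time polynomial in the input length. The algorithm also returns a product distribution $P$ such that $P(x)\ge1/U$ for all $x\in S$.*

We prove Theorem 1 by two reductions, starting from binary constraint satisfaction (2-CSP, see Section 2.1). Let $\mathrm{opt}(I)$ be the largest number of items in a solution of $I$. Call $I$ *$(g,q)$-grouped* if its items are divided into $g$ groups of size at most $q$, and for each group there is a constraint in which every item of the group weighs more than half the capacity. Such an instance has $\mathrm{opt}(I)\le g$.

**Proposition 3.** *Let $\Phi$ be a 2-CSP with edges $E$ and alphabet $\Sigma$. Let $k\ge2$ and $w\ge g:=|E|\,k^{|\Sigma|}$ be integers. In time $\mathrm{poly}(g,\log w)$ one can construct a $(g,|\Sigma|^2)$-grouped instance $I$ with $g$ constraints, capacities $w$, and weights in $\{0,1,w\}$, such that*
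$$\mathrm{val}(\Phi)=1\ \Rightarrow\ \mathrm{opt}(I)\ge(1-2/k)g,\qquad \mathrm{val}(\Phi)\le k^{-5}\ \Rightarrow\ \mathrm{opt}(I)\le 2g/k .$$

The gap here is almost one item per constraint. This is as large as a hard gap can be, because rounding down an optimal vertex of the linear relaxation loses at most one item per constraint. The second reduction turns this additive gap into a multiplicative one.

**Proposition 4.** *Let $I$ be a $(g,q)$-grouped instance with at least one item, and let $n\ge gq$. By copying items, one can construct an instance $I'$ with $n$ items and an integer $M\ge n/(2gq)$ such that*
$$M^{\mathrm{opt}(I)}\le|S(I')|\le(4q)^gM^{\mathrm{opt}(I)} .$$
*The construction takes time polynomial in $n$ and the length of $I$.*

Theorem 2 rests on an inequality for the maximum-entropy relaxation. For $\lambda\in\mathbb R^m_{\ge0}$, define
$$F(\lambda):=\lambda\cdot b+\sum_{j=1}^n\ln\big(1+e^{-(A^\top\lambda)_j}\big),\qquad H:=\inf_{\lambda\ge0}F(\lambda).$$

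**Proposition 5.** *For $1\le m\le n$ and all nonnegative real $A$ and $b$, we have $|S|\le e^H\le\frac K4|S|$.*

Finally, we return to the approximation scheme of Anonymous (n.d.). A coordinate of a masked instance is *conflicting* if two constraints give it positive weights and different mask bits. We write $|I|$ for the input length.

**Theorem 6.** *For $n\ge2$ and $0<\varepsilon\le1$, multidimensional #MASKEDKNAPSACK with $d$ conflicting coordinates has a deterministic $(1+\varepsilon)$-multiplicative approximation algorithm with running time $2^d\,n^{O(m)}(|I|/\varepsilon)^{O(1)}$. The implied constants are absolute.*

Under ETH, $2^d$ cannot be replaced by $2^{o(d)}$. This follows from (1) and the textbook reduction from 3-SAT to Subset Sum, which creates linearly many numbers. The exponent $O(m)$ is also nearly optimal, even without masks and for much weaker estimates.

**Theorem 7.** *Assume ETH. For every $\eta\in(0,1/2)$ there is a $\zeta>0$ such that, for every computable $f$, no algorithm computes an $n^{(1/2-\eta)m}$-estimate for multidimensional #KNAPSACK in time $f(m)\,|I|^{o(m/\log^\zeta m)}$.*

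### 1.2 RELATED WORK

For constant $m$, Morris & Sinclair (2004) and Dyer (2003) gave randomized approximation schemes. Gopalan et al. (2010) gave a deterministic scheme with exponent $O(m^2)$, and the same exponent appears in the recent extension by Gunluk (2026). Much faster algorithms are now known for $m=1$ (Feng & Jin, 2024; Chen et al., 2026).

On the hardness side, counting independent sets in graphs of bounded degree is a special case of our problem, so there is no approximation scheme for unbounded $m$ unless NP = RP (Dyer et al., 2002). Chekuri & Khanna (2004) encode independent sets with one constraint per vertex. That encoding cannot replace Proposition 3, because the 2-approximation for vertex cover confines the optimum to an interval of length $m/2$. Doron-Arad et al. (2024) reduce 2-CSPs to the optimization version of multidimensional knapsack, and our proof of Theorem 7 is in the spirit of their reduction. We know of no earlier matching upper and lower bounds on the approximation factor for counting.

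The shape of the gap in Proposition 3 was suggested by the Unique-Games hardness of vertex deletion due to Svensson (2013), although we use no such assumption. Indexing gadgets by functions on the alphabet and decoding from short lists are standard PCP techniques. Blowing up an instance so that its largest solutions dominate the count goes back to Jerrum et al. (1986).

The inequality $|S|\le e^H$ is the usual maximum-entropy bound. Barvinok & Hartigan (2010) refine such bounds under regularity conditions, and Leake & Mohammadi Yekta (2026) prove a reverse inequality for totally unimodular systems. Proposition 5 requires only nonnegativity. Its proof combines three existing ideas: logistic random weights (Barvinok & Samorodnitsky, 2007), counting vertices through a random objective (Barvinok, 2013), and analyzing a random linear program one basis at a time (Dyer et al., 1986).

### 1.3 PAPER ORGANIZATION

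Section 2 collects the results that we cite. Sections 3 and 4 contain the two reductions. Section 5 proves Proposition 5 and Theorems 2 and 6. Section 6 proves Theorems 1 and 7, and Section 7 lists open problems.

## 2 PRELIMINARIES

Throughout, $[n]=\{1,\dots,n\}$, $\log$ has base 2, and $\ln$ has base $e$. We identify sets of items with their characteristic vectors. ETH states that 3-SAT requires time exponential in the number of variables. By Impagliazzo et al. (2001), it implies that formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.

### 2.1 CONSTRAINT SATISFACTION

A *2-CSP* $\Phi$ has a set of variables, a finite alphabet $\Sigma$, and a multiset $E$ of edges. Each edge $e=(u,v)$ joins two distinct variables and carries a relation $C_e\subseteq\Sigma^2$. A labeling $\sigma$ satisfies $e$ if $(\sigma(u),\sigma(v))\in C_e$. The largest fraction of edges satisfied by a labeling is denoted by $\mathrm{val}(\Phi)$.

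**Theorem 8** (Moshkovitz & Raz, 2010)**.** *For every $\gamma>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 2-CSPs over $\Sigma$ with at most $s^{1+o(1)}$ edges. Satisfiable formulas are mapped to value $1$, and unsatisfiable formulas to value at most $\gamma$.*

**Theorem 9** (Bafna et al., 2025)**.** *Assume ETH. For every $\gamma>0$ there is a $\zeta>0$ such that, for every computable $f$, no algorithm running in time $f(\kappa)\,|\Sigma|^{o(\kappa/\log^\zeta\kappa)}$ distinguishes value $1$ from value at most $\gamma$ on 2-CSPs with $\kappa$ variables, $O(\kappa)$ edges, and alphabet $\Sigma$.*

### 2.2 DISCREPANCY

**Theorem 10** (Beck & Fiala, 1981)**.** *Suppose we are given a rational vector and a family of sets of coordinates, with each coordinate in at most $t$ sets. In deterministic polynomial time, one can round every entry up or down to an integer so that the sum over each set changes by at most $t$.*

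## 3 REDUCTION FROM 2-CSP TO MULTIDIMENSIONAL KNAPSACK

Comparing two labels for equality normally takes two knapsack constraints, which would halve the gap. We use one constraint per group instead. When a group is used, it forbids a few labels, and many such prohibitions together leave each variable only a short list.

*Proof of Proposition 3.* Create a group for every pair $(e,h)$, where $e=(u,v)\in E$ and $h:\Sigma\to[k]$ is any function. The items of this group are the tuples
$$(e,h,\alpha,\beta)\qquad\text{with}\quad(\alpha,\beta)\in C_e,\quad h(\alpha)\ne1,\quad h(\beta)\ne1 .$$
Such an item *assigns* $\alpha$ to $u$ and $\beta$ to $v$. The group $(e,h)$ *blocks* every item that assigns a label in $h^{-1}(1)$ to an endpoint of $e$. No group blocks its own items.

Each group has one constraint, of capacity $w$. In this constraint the items of the group weigh $w$, the items it blocks weigh $1$, and all other items weigh $0$. The instance is $(g,|\Sigma|^2)$-grouped.

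Say that a set $X$ of items *uses* a group if it contains an item of that group. Then $X$ is a solution if and only if

1. $X$ contains at most one item of each group, and
2. no group used by $X$ blocks an item of $X$.

Both conditions are clearly necessary. If they hold, the constraint of a used group has load exactly $w$, and the constraint of an unused group has load at most $|X|\le g\le w$.

*Completeness.* Let $\sigma$ satisfy every edge. Take the item $(e,h,\sigma(u),\sigma(v))$ for every $e=(u,v)$ and every $h$ with $h(\sigma(u))\ne1$ and $h(\sigma(v))\ne1$. This uses at least a $1-2/k$ fraction of the groups. All chosen items assign labels according to $\sigma$, so no used group blocks any of them.

*Soundness.* Suppose that $\mathrm{val}(\Phi)\le k^{-5}$, and let $X$ be a solution. Let $L_u$ be the set of labels that the items of $X$ assign to $u$. Call an edge $e=(u,v)$ *heavy* if $X$ uses $(e,h)$ for more than a $1/k$ fraction of the functions $h$.

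If $X$ uses $(e,h)$, then by condition 2 the function $h$ avoids the value $1$ on $L_u\cup L_v$. A heavy edge therefore satisfies
$$(1-1/k)^{|L_u\cup L_v|}>1/k,\qquad\text{and so}\qquad|L_u|,|L_v|\le k\ln k\le k^2 .$$
Moreover, $L_u\times L_v$ meets $C_e$, because $X$ contains an item $(e,h,\alpha,\beta)$.

Label each variable $u$ independently and uniformly from $L_u$, or arbitrarily if $L_u$ is empty. Every heavy edge is then satisfied with probability at least $k^{-4}$. Since $\mathrm{val}(\Phi)\le k^{-5}$, at most a $1/k$ fraction of the edges are heavy. The heavy edges thus contribute at most $g/k$ items to $X$. The other edges contribute at most $g/k$ items by definition. ∎

## 4 REDUCTION FROM MULTIDIMENSIONAL KNAPSACK TO MULTIDIMENSIONAL #KNAPSACK

*Proof of Proposition 4.* Let $I$ have $n_0\le gq$ items, and set $M:=\lfloor n/n_0\rfloor\ge n/(2gq)$. Replace each item by $M$ or $M+1$ identical copies, so that there are $n$ items in total.

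Any two copies of items from the same group violate a constraint together. A solution of $I'$ is therefore the same thing as a solution $X$ of $I$ with one copy chosen for each item of $X$. A largest $X$ gives at least $M^{\mathrm{opt}(I)}$ solutions. In the other direction, $I$ has at most $(q+1)^g\le(2q)^g$ solutions. Each of them gives at most $(2M)^{|X|}\le2^gM^{\mathrm{opt}(I)}$ solutions of $I'$. ∎

## 5 COUNTING MULTIDIMENSIONAL KNAPSACK SOLUTIONS

### 5.1 PROOF OF PROPOSITION 5

For $\lambda\ge0$, write $\theta:=A^\top\lambda\ge0$. Let $P_\lambda$ be the product distribution with parameters $\pi_j:=1/(1+e^{\theta_j})$. Every $x\in S$ satisfies $\theta\cdot x\le\lambda\cdot b$, so
$$P_\lambda(x)=\prod_{j=1}^n\frac{e^{-\theta_jx_j}}{1+e^{-\theta_j}}\ge e^{-F(\lambda)}. \tag{2}$$
Summing over $S$ and optimizing over $\lambda$ gives $|S|\le e^H$.

For the reverse inequality, we maximize a random objective $z\cdot y$ over the polytope $\{y\in[0,1]^n\mid Ay\le b\}$. We show that each basis is unlikely to be optimal. There must then be many bases, and hence many solutions.

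A *pattern* is a triple $(R,B,x)$ with the following properties:

- $R\subseteq[m]$ and $B\subseteq[n]$ have the same size, possibly zero, and the submatrix $A_{R,B}$ is nonsingular.
- $x\in\{0,1\}^n$ vanishes on $B$.
- The unique vector $y$ that agrees with $x$ outside $B$ and has $(Ay)_i=b_i$ for all $i\in R$ lies in the polytope.

Since $x\le y$ and $A$ is nonnegative, we have $x\in S$. The number of patterns is thus at most
$$|S|\sum_{r=0}^m\binom mr\binom nr=|S|\binom{n+m}m\le|S|\Big(\frac{2en}m\Big)^m. \tag{3}$$

Given a pattern and $z\in\mathbb R^n$, let $\lambda$ be the unique vector that vanishes outside $R$ and for which $\theta=A^\top\lambda$ agrees with $z$ on $B$. It depends on $z$ only through $z_B$. Call the pattern *optimal for $z$* if $\lambda\ge0$ and, for every $j\notin B$,
$$z_j\ge\theta_j\ \text{ if }x_j=1,\qquad z_j\le\theta_j\ \text{ if }x_j=0 . \tag{4}$$
Every $z$ has an optimal pattern. Indeed, the linear program is feasible and bounded, so the simplex method with bounded variables ends at a basis that is both primal and dual feasible (Chvátal, 1983, Chapter 8). Take $B$ to be the basic coordinates of $y$, and $R$ to be the rows whose slack variables are nonbasic.

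Now let $z_1,\dots,z_n$ be independent logistic variables. That is, $\Pr[z_j\ge s]=1/(1+e^s)$, and the density is $\varphi(s)=e^s/(1+e^s)^2$.

**Claim 11.** *For every pattern $(R,B,x)$ with $|B|=r$ and every $T>0$,*
$$\Pr\Big[(R,B,x)\text{ is optimal for }z\text{ and }\sum_{j\in B}z_j\le T\Big]\le e^{-H}\,\frac{T^r}{r!}.$$

*Proof.* Condition on $z_B$, which fixes $\lambda$ and $\theta$. Only values with $\lambda\ge0$ contribute, and for these $z_B=\theta_B\ge0$. Since $\lambda$ vanishes outside $R$, we have $\theta\cdot y=\lambda\cdot Ay=\lambda\cdot b$. Hence
$$\prod_{j=1}^n\frac{e^{-\theta_jy_j}}{1+e^{-\theta_j}}=e^{-F(\lambda)}\le e^{-H}.$$
The conditional probability of (4) is the part of this product with $j\notin B$. It is therefore at most
$$e^{-H}\prod_{j\in B}e^{z_jy_j}(1+e^{-z_j})\le e^{-H}\prod_{j\in B}(1+e^{z_j}),$$
where we used $y_j\le1$ and $z_j\ge0$. Integrate this bound against the density of $z_B$. Since $(1+e^s)\varphi(s)\le1$, the result is at most $e^{-H}$ times the volume of $\{z_B\ge0\mid\sum_{j\in B}z_j\le T\}$. That volume is $T^r/r!$. ∎

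Let $\tau:=\ln(n/m)\ge0$ and $T:=m(\tau+2)$. We have
$$\mathbf E[\max(z_j-\tau,0)]=\ln(1+e^{-\tau})\le m/n.$$
By Markov's inequality, $\sum_j\max(z_j-\tau,0)\le2m$ with probability at least $1/2$. On this event, $\sum_{j\in B}z_j\le T$ for every $B$ of size at most $m$.

Since $T\ge m$, we have $T^r/r!\le T^m/m!\le(e(\tau+2))^m$ for all $r\le m$. A union bound over patterns, using (3) and Claim 11, now gives
$$\frac12\le|S|\Big(\frac{2en}m\Big)^m\big(e(\tau+2)\big)^m e^{-H}.$$
As $2e^2<15$, it follows that $e^H\le\frac K4|S|$. ∎

### 5.2 PROOF OF THEOREM 2

Add $1/2$ to every capacity, which leaves $S$ unchanged. Then $F(\lambda)\ge\frac12\max_i\lambda_i$, while $F(0)<n$. So $F$ attains its infimum in $[0,2n]^m$.

The function $F$ is convex, has Lipschitz constant $2^{\mathrm{poly}(|I|)}$, and can be evaluated to any given number of bits in polynomial time. The ellipsoid method (Grötschel et al., 1988, Section 4.3) therefore finds a rational $\lambda\ge0$ with $F(\lambda)\le H+1/10$ in polynomial time.

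Compute a rational $U\in[2e^{F(\lambda)},3e^{F(\lambda)}]$. By Proposition 5,
$$|S|\le U\le4e^H\le K|S|.$$

For each $j$, compute a multiple $p_j$ of $1/(16n)$ with $\pi_j\le p_j\le\pi_j+1/(4n)$. Let $P$ be the product distribution with parameters $p_j$. Since $\pi_j\le1/2$, we have $1-p_j\ge(1-\pi_j)(1-\frac1{2n})$. Thus $P(x)\ge P_\lambda(x)/2$ for every $x$. By (2), $P(x)\ge1/U$ for every $x\in S$. ∎

### 5.3 PROOF OF THEOREM 6

An *orthant* in $\mathbb R^D$ is a set of the form $\{v\mid v\le v_0\}$. For finite measures $\mu$ and $\nu$, let $\|\mu-\nu\|$ be the supremum of $|\mu(O)-\nu(O)|$ over all orthants $O$. We first round measures, using the dyadic decomposition of Beck (1981).

**Lemma 12** (Rounding)**.** *Let $N$ be a power of two, and let $t:=(\log N+3)^D$. Let $\mu$ be a nonnegative rational measure on at most $4N$ points of $\mathbb Q^D$. One can compute a nonnegative measure $\mu'$ on the same points, with all masses multiples of $1/N$, such that $\|\mu-\mu'\|\le t^2/N$. The running time is polynomial in $N$, $t$, and the length of $\mu$.*

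*Proof.* Rank the points in each coordinate, breaking ties arbitrarily. A *box* is a product of $D$ dyadic intervals of ranks in $[4N]$. Each point lies in $t$ boxes. The set of points in any orthant is a disjoint union of at most $t$ boxes. Apply Theorem 10 to the vector $N\mu$ and the nonempty boxes, and divide the result by $N$. ∎

*Proof of Theorem 6.* Enumerate the $2^d$ values of the conflicting coordinates and subtract their loads from the capacities. Discard the cases in which a capacity becomes negative. After complementing some of the remaining coordinates, each case is an instance without masks. It suffices to approximate each case and add the results. If a case has fewer than $\max(m,2)$ items, we count its solutions exhaustively. So consider an instance without masks that has $n\ge\max(m,2)$.

Take $U$ and $P$ from Theorem 2, and put $D:=m+1$. For $x\sim P$, let $\nu_j$ be the law of the pair $(v,\omega)$, where $v\in\mathbb Z^m$ is the load of $x_1,\dots,x_j$ and $\omega$ is the probability of this prefix under $P$. Then $\nu_0$ is the unit mass at $(0,1)$, and $\nu_j=\mathcal T_j\nu_{j-1}$. Here $\mathcal T_j$ moves a $p_j$ fraction of the mass at $(v,\omega)$ to $(v+A_j,p_j\omega)$ and the rest to $(v,(1-p_j)\omega)$, where $A_j$ is column $j$ of $A$. Under both moves the preimage of an orthant is an orthant. Hence $\mathcal T_j$ does not increase distances between measures.

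Choose a power of two $N$ between $N_0$ and $4N_0$, where $N_0:=(6nK(6D)^{2D}/\varepsilon)^2$. Then $N=n^{O(m)}/\varepsilon^2$. The inequality $(a/s)^s\le e^a$, with $s=2D$ and $a=\frac{\ln2}2(\log N+3)$, gives $t^2\le3(6D)^{2D}\sqrt N$. Consequently,
$$nt^2/N\le\varepsilon/(2K).$$

Set $\mu_0:=\nu_0$, and obtain $\mu_j$ by applying Lemma 12 to $\mathcal T_j\mu_{j-1}$. By induction, $\|\mu_j-\nu_j\|\le jt^2/N\le1$. In particular, $\mu_j$ has total mass at most $2$, so it is supported on at most $2N$ points, and the lemma applies at the next step. Every point comes from an actual prefix and so has length polynomial in $|I|$.

Since $UP(x)\ge1$ on $S$, we have
$$\frac{|S|}U=\sum_{x\in S}P(x)\cdot\frac1{UP(x)}=\int_0^1\nu_n\Big(\Big\{(v,\omega)\ \Big|\ v\le b,\ \omega\le\frac1{U\xi}\Big\}\Big)\,d\xi .$$
The sets in this integral are orthants. Replacing $\nu_n$ by $\mu_n$ therefore changes it by at most $\varepsilon/(2K)$. We output $U$ times the new integral, which equals
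$$U\sum_{(v,\omega):\,v\le b}\mu_n(v,\omega)\,\min\Big(1,\frac1{U\omega}\Big).$$
The error is at most $\varepsilon U/(2K)\le\varepsilon|S|/2$, so the output is a $(1+\varepsilon)$-multiplicative approximation. As $t\le N$, the running time is polynomial in $N$ and $|I|$. ∎

## 6 HARDNESS OF ESTIMATING THE NUMBER OF SOLUTIONS

### 6.1 PROOF OF THEOREM 1

Let $k:=\lceil10/\eta\rceil$, and let $\Sigma$ be the alphabet of Theorem 8 for $\gamma=k^{-5}$. Put $q:=|\Sigma|^2$ and $c:=(24q^2)^{2/\eta}$. By decreasing $\delta$, we may assume that it is rational.

Given a 3-CNF formula with $s$ clauses, let $\Phi$ be the 2-CSP from Theorem 8, and let $g_0:=|E|\,k^{|\Sigma|}\le s^{1+o(1)}$. Choose
$$n:=\lceil(kg_0)^{1/\delta}\rceil\ \text{ in case (a)},\qquad n:=2^{\lceil(kg_0)^{1/(1+\delta)}\rceil}\ \text{ in case (b)}.$$
If necessary, increase $n$ to a constant beyond which the hypotheses on $m(n)$ hold. Then $m=m(n)$ satisfies $kg_0\le m\le n/c$.

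Repeat every edge of $\Phi$ exactly $\lfloor m/g_0\rfloor$ times, which preserves its value. Apply Proposition 3 with $w=m$. The resulting instance has $g$ constraints, where $(1-1/k)m\le g\le m$. If it has no items, the formula is unsatisfiable. Otherwise, add $m-g$ constraints with zero weights and capacity $m$, and apply Proposition 4. This is allowed because $n\ge cm\ge gq$.

We obtain an instance with $n$ items and $m$ constraints, and an integer $M\ge n/(2qm)$. Its solution set satisfies
$$|S|\ge Z_{\rm yes}:=M^{(1-2/k)g}\quad\text{if the formula is satisfiable},$$
$$|S|\le Z_{\rm no}:=(4q)^gM^{2g/k}\quad\text{otherwise}.$$
Since $(1-4/k)g\ge(1-5/k)m\ge(1-\eta/2)m$ and $(n/m)^{\eta/2}\ge24q^2$,
$$\frac{Z_{\rm yes}}{Z_{\rm no}}=\frac{M^{(1-4/k)g}}{(4q)^g}\ge\frac{(n/m)^{(1-\eta/2)m}}{(8q^2)^m}\ge3^m\Big(\frac nm\Big)^{(1-\eta)m}>\binom nm^{1-\eta}.$$
Thus a $\binom nm^{1-\eta}$-estimate is at least $Z_{\rm yes}$ if and only if the formula is satisfiable. The reduction takes time $\mathrm{poly}(s,n)$. This is $\mathrm{poly}(s)$ in case (a) and $2^{o(s)}$ in case (b). ∎

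### 6.2 PROOF OF THEOREM 7

The alphabet is now large, so we cannot afford a group for every function on it. We use two constraints per edge instead.

Let $\Phi$ be as in Theorem 9 with $\gamma=\eta$, and identify $\Sigma$ with $[r]$. Put $g:=|E|$, $G:=g+1$, and $W:=2G^{r+1}$. Each edge $e$ gets a group with one item for each pair in $C_e$. For each endpoint $u$ of $e$, create a constraint $(e,u)$ of capacity $W$ with the following weights:

- An item of $e$ that assigns $\alpha$ to $u$ weighs $W-G^{\alpha+1}+1$, which exceeds $W/2$.
- An item of another edge that assigns $\alpha$ to $u$ weighs $G^\alpha$.
- All other items weigh $0$.

This instance $I$ has $m=2g$ constraints and is $(g,q)$-grouped for $q:=r^2$.

Consider a set with at most one item per group. If it has no item of $e$, then its load in $(e,u)$ is at most $gG^r\le W$. If its item of $e$ assigns $\alpha$ to $u$, then the remaining capacity is $G^{\alpha+1}-1$. In that case the constraint holds exactly when no other chosen item assigns $u$ a label greater than $\alpha$. By symmetry among the edges at $u$, the set is a solution exactly when its items agree on every variable. Hence $\mathrm{opt}(I)=g\cdot\mathrm{val}(\Phi)$.

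If $I$ has no items, then $\mathrm{val}(\Phi)=0$. Otherwise, apply Proposition 4 with $n:=(9q^2g)^{\lceil1/\eta\rceil}$. The count is at least $M^g$ when $\mathrm{val}(\Phi)=1$, and at most $(4q)^gM^{\eta g}$ when $\mathrm{val}(\Phi)\le\eta$. The ratio of these bounds is at least
$$\Big(\frac{n^{1-\eta}}{8q^2g}\Big)^g>n^{(1-2\eta)g}=n^{(1/2-\eta)m}.$$
So an $n^{(1/2-\eta)m}$-estimate distinguishes the two cases. The new instance has length $(gr)^{O(1/\eta)}$ and $m=O(\kappa)$ constraints. An algorithm with the stated running time would therefore contradict Theorem 9. ∎

## 7 CONCLUSION

Unless P = NP, the best polynomial-time estimate for multidimensional #KNAPSACK has ratio $\binom nm^{1\pm o(1)}$ when $n^{\Omega(1)}\le m\le o(n)$. Under ETH, this remains true down to $m=(\log n)^{1+\delta}$.

We have not determined the threshold for smaller $m$. For algorithms running in time $f(m)\,\mathrm{poly}(|I|)$, Theorems 2 and 7 place it between roughly $n^{m/2}$ and $n^m$, assuming ETH. It would be interesting to know whether the threshold changes near $m=\log n$. We also leave open whether the logarithm in $K$ can be removed, which would make the maximum-entropy bound accurate to a factor $2^{O(m)}\binom nm$.

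## REFERENCES

Anonymous. Estimating statistical similarity between product distributions. Manuscript under double-blind review, n.d.

Mitali Bafna, Karthik C. S., and Dor Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *Proc. of STOC*, 2025.

Alexander Barvinok. A bound for the number of vertices of a polytope with applications. *Combinatorica*, 33, 2013.

Alexander Barvinok and John Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 45, 2010.

Alexander Barvinok and Alex Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 158, 2007.

József Beck. Balanced two-colorings of finite sets in the square I. *Combinatorica*, 1, 1981.

József Beck and Tibor Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

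Arnab Bhattacharyya, Sutanu Gayen, Kuldeep S. Meel, Dimitrios Myrisiotis, A. Pavan, and N. V. Vinodchandran. Algorithms and hardness for estimating statistical similarity. arXiv:2502.10527, 2025.

Chandra Chekuri and Sanjeev Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 33, 2004.

Lin Chen, Biyou Ma, Yuchen Mao, and Guochuan Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

Vašek Chvátal. *Linear Programming*. W. H. Freeman, 1983.

Ilan Doron-Arad, Ariel Kulik, and Pasin Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

Martin Dyer. Approximate counting by dynamic programming. In *Proc. of STOC*, 2003.

Martin Dyer, Alan Frieze, and Mark Jerrum. On counting independent sets in sparse graphs. *SIAM J. Comput.*, 31, 2002.

Martin Dyer, Alan Frieze, and Colin McDiarmid. On linear programs with random costs. *Math. Program.*, 35, 1986.

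Weiming Feng and Ce Jin. Approximately counting knapsack solutions in subquadratic time. arXiv:2410.22267, 2024.

Parikshit Gopalan, Adam Klivans, and Raghu Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Kyra Gunluk. Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809, 2026.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

Mark Jerrum, Leslie Valiant, and Vijay Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.

Jonathan Leake and Maryam Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917, 2026.

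Ben Morris and Alistair Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 34, 2004.

Dana Moshkovitz and Ran Raz. Two-query PCP with subconstant error. *J. ACM*, 57, 2010.

Ola Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9, 2013.
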